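# Plug-in Estimators for Conditional Expectations and Probabilities Are Minimax Optimal for Every Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grünewälder (2018) proved that plug-in estimators of conditional expectations converge at rate $n^{\alpha-1/2}$, uniformly over Donsker classes and over conditioning sets of volume at least $n^{-\alpha}$, when $\alpha<1/2$ and the density is bounded from below. He left open whether this is minimax optimal and whether other estimators do better. We keep the density assumption and drop the restrictions on the complexity of the classes and the size of the sets. For every countable family of functions and conditioning sets, and every sample size, we determine the minimax error up to a factor that depends only on the density bound, and we show that the plug-in estimator attains it. This holds in expectation and at every high confidence level. We also show that conditional probabilities given sets of non-vanishing size can be estimated uniformly exactly when an anchored version of the VC-dimension is finite. Under the original hypotheses, with $\alpha>0$, the error is $o(n^{\alpha-1/2})$, and no estimator improves the exponent for all Donsker classes.

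## 1 Introduction

Transition probabilities of a decision process, the tables of a graphical model and the accuracy of a classifier on a subpopulation are all conditional averages. They are usually estimated by discarding the observations outside the conditioning event and averaging over the rest. This is the plug-in estimator. Applications involve many averages at once, and one wants a guarantee that holds for all of them.

Proposition 3.2 of Grünewälder (2018) gives such a guarantee. Suppose that $P$ has a density bounded from below, that $\mathcal F$ is uniformly bounded, and that $\mathcal C$ and $\mathcal F_{\mathcal C}=\{f\chi B:f\in\mathcal F,B\in\mathcal C\}$ are $P$-Donsker, where $\chi B$ is the indicator of $B$. Let $\mathcal C_n$ consist of the sets in $\mathcal C$ of volume at least $n^{-\alpha}$, with $0\le\alpha<1/2$. Then

$$\sup_{f\in\mathcal F}\sup_{B\in\mathcal C_n}|E_n(f|B)-E(f|B)|\in O_P^*(n^{\alpha-1/2}).\tag{1}$$

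That paper asks about minimax optimality, better estimators and finite sample guarantees. We show that under its density assumption no estimator beats the plug-in estimator by more than a constant factor in the worst case, whatever the classes are. We also identify the common rate as a Rademacher average.

The obstacle is the random denominator. If $P_n(B)$ is comparable to $P(B)$ for all $B$, the estimator can be linearized. For general classes this fails even in problems that can be solved at a fast rate: Section 2.3 has an example in which some set of volume at least $1/4$ is always empty. We must therefore show that a depleted set harms the plug-in estimator only when the problem is hard for every estimator.

The idea is as follows. If the average over a depleted, non-empty set is far from the truth, then $f$ takes an unusual value at one of its sample points. Consider a new distribution with extra mass near that point, which we call an anchor. Under the new distribution the conditional expectation is sensitive to the mass of the rest of the set. A small minimax error thus forces the masses of all sets with that anchor to concentrate, and depletion becomes exponentially unlikely.

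**Comparison.** The closest later result is due to Balsubramani et al. (2019). For two families of events of VC-dimension at most $d$, they bound the error of $P_n(A|B)$ by a multiple of $\sqrt{(d\log n+\log(1/\delta))/(nP_n(B))}$. This already improves (1) to $n^{(\alpha-1)/2}\sqrt{\log n}$ for VC-classes, and we do not claim that rate as new. Related bounds follow from work on ratio-type processes (Giné and Koltchinskii, 2006), kernel estimators (Einmahl and Mason, 2005) and relative deviations of VC-subgraph classes (Portier, 2026). These works analyse empirical averages and do not compare them with all other estimators.

Lê (2026) estimates the conditional expectation of a fixed function by regularization in an RKHS. Bressan et al. (2026) study prediction of neighbourhood averages at a random test point. Without conditioning, the optimality of the empirical mean follows from symmetrization and a random sign lower bound of the kind in Devroye et al. (1996, Ch. 14), and we regard it as folklore. Our proofs use these two ideas, the ghost sample of Vapnik and Chervonenkis (1971), and random thinning in the manner of Clarkson and Shor (1989). We know of no earlier optimality result for conditioning with arbitrary classes.

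**Contribution.**

1. Proposition 3.1 gives a finite sample bound that needs no Donsker assumption and no lower bound on the size of the sets. It matches the minimax error up to a constant for every class.
2. The plug-in estimator attains every simultaneous error band that any estimator attains, up to a constant (Corollary 3.1).
3. We replace the VC assumption for conditional probabilities by a necessary and sufficient condition (Corollary 3.2).
4. We sharpen (1) under its own hypotheses and show that its exponent is the best possible there (Proposition 3.2). For cubes we evaluate the exact rate for arbitrary bounded function classes (Proposition 3.3).

### 1.1 Preliminaries

Let $(\mathbb S,\mathcal B,\mu)$ be a probability space, for instance $[0,1]^d$ with Lebesgue measure. Fix $b\in(0,1)$ and let $\mathcal P$ be the set of probability measures with $\mu$-density at least $b$. Put

$$a=(1-b)/4,\qquad \kappa=8/(ab).$$

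Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $b$. We observe i.i.d. $S_1,\dots,S_n$ with law $P\in\mathcal P$ and empirical measure $P_n$. For a finite measure $Q$ we write $Qg=\int g\,dQ$ and $Q(f|B)=Q(f\chi B)/Q(B)$, so that $E(f|B)=P(f|B)$.

Throughout, $\mathcal H$ is a countable family of pairs $(f,B)$, where $f$ is bounded and measurable and $\mu(B)>0$. No common bound on the functions is required. An estimator $\hat E$, possibly randomized, returns a number for each pair. Its *error* is $\sup_{\mathcal H}|\hat E(f|B)-E(f|B)|$. The minimax quantile is

$$q_n(t)=\inf\Big\{r\ge0:\text{ some estimator has }\sup_{P\in\mathcal P}\Pr(\text{error}>r)\le e^{-t}\Big\}.$$

Countability is a measurability assumption. If every pair of an uncountable family is a bounded pointwise limit of pairs from one countable subfamily, the plug-in estimator has the same error on both. Our results then hold with the complexities of the subfamily. This covers cubes and balls of a separable RKHS with bounded kernel.

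For a finite $\mathcal H'\subseteq\mathcal H$ let $T=(\chi B,f\chi B)_{(f,B)\in\mathcal H'}$. Call $x$ *regular* if $\mu(|T-T(x)|<\eta)>0$ for every such $T$ and every $\eta>0$. Almost every point is regular, because $T$ lies almost surely in the support of its law. We delete the remaining null set from $\mathbb S$.

**Rademacher Processes.** Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. Let $X=\sup_{u\in U}|\sum_i\epsilon_iu_i|$, where $U\subseteq\mathbb R^k$ and $\|u\|_2\le\sigma$ on $U$. Then, for $s>0$,

$$\Pr(X\ge EX+s)\le e^{-s^2/(8\sigma^2)},\qquad EX^2\le2(EX)^2.\tag{2}$$

The first inequality is Theorem 6.10 of Boucheron et al. (2013), rescaled to $[-1,1]^k$. The second is due to Latała and Oleszkiewicz (1994). Empty suprema are zero.

## 2 Families of Sets and Functions

Two quantities describe the size of $\mathcal H$. For a list $z=((x_i,x_i'))_{i\le k}$ of $k\le n$ pairs of points, put

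$$Z=\sum_{i\le k}(\delta_{x_i}+\delta_{x_i'}),\qquad D=\sum_{i\le k}\epsilon_i(\delta_{x_i}-\delta_{x_i'}).$$

Call $(\nu,w)$ *admissible* if $\nu$ is a measure of mass at most $a$ and $0<w\le a/n$. We refer to $\nu$ as the anchor, and we set $M=\mu+\nu+wZ$. The *conditional Rademacher complexity* is

$$R_n(z)=\sup_{(\nu,w)}E\sup_{(f,B)\in\mathcal H}\frac{w\,\big|D\big((f-M(f|B))\chi B\big)\big|}{M(B)},\qquad R_n=\sup_zR_n(z),\tag{3}$$

where $(\nu,w)$ is admissible and the expectation is over the signs. The second quantity governs the tails:

$$\omega_n(t)=\sup_{(f,B)\in\mathcal H}\operatorname{osc}_B(f)\,\min\Big\{1,\sqrt{\frac{t}{n\mu(B)}}\Big\},\qquad \operatorname{osc}_B(f)=\sup_Bf-\inf_Bf.$$

### 2.1 Changing the Centre

In (3) each function is centred at its conditional mean under $M$. The next lemma moves the centre to the conditional mean under the anchor alone. We say that an admissible $(\nu,w)$ *matches* $(f,B)$ if

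$$M(B)\le\kappa\min\{\nu(B),\,wZ(B)\}.$$

**Lemma 2.1** (Proof in A.1)**.** *For every $z$ and every admissible $(\nu,w)$,*

$$E\sup_{(f,B)\text{ matched}}\frac{\big|D\big((f-\nu(f|B))\chi B\big)\big|}{Z(B)}\le2\kappa^2R_n(z).$$

### 2.2 Families of Perturbations

Both quantities limit what any estimator can achieve.

**Lemma 2.2** (Proof in A.2)**.** *Let $\mathcal H$ be finite and $(\nu,w)$ admissible. In the definitions of $Z$, $D$ and $M$, replace $\delta_{x_i},\delta_{x_i'}$ by probability measures $Q_i,Q_i'$. Suppose that these measures and $\nu$ have densities, and let $\rho$ be the resulting value of the expectation in (3). Then all the measures*

$$P_\epsilon=(M+wD/256)/M(\mathbb S)$$

*lie in $\mathcal P$. For every estimator there is one of them under which the error is at least $\rho/2048$ with probability at least $1/128$.*

**Lemma 2.3** (Proof in A.3)**.** *For $t\ge5$ we have $q_n(t)\ge a\,\omega_n(t)/12$. For $t\ge1$ we have $\omega_n(t)\le8\sqrt t\,R_n/a$.*

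### 2.3 Products and Anchored VC-Classes

For product families, the contributions of the functions and of the sets can be bounded separately. Let

$$\operatorname{Rad}_m(\mathcal F)=\sup_{x_1,\dots,x_m}E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i\le m}\epsilon_if(x_i)\Big|.$$

**Lemma 2.4** (Proof in A.4)**.** *Let $\mathcal H=\mathcal F\times\mathcal C$ with $|f|\le1$ and $\mu(B)\ge v\ge1/n$. If $\mathcal C$ has at most $\Pi$ traces on any $2n$ points, then*

$$R_n\le C\Big(\operatorname{Rad}_{\lceil nv\rceil}(\mathcal F)+\sqrt{\frac{\log(2\Pi)}{nv}}\Big).$$

For conditional probabilities, less than the VC property is needed. Given a pair $(\chi A,B)$, write $B_1=A\cap B$ and $B_0=B\setminus A$. The *anchored VC-dimension* $V$ of a family of such pairs is the supremum, over $x\in\mathbb S$ and $e\in\{0,1\}$, of the VC-dimension of

$$\{B_{1-e}:(\chi A,B)\in\mathcal H,\ x\in B_e\}.$$

An empty family has dimension zero.

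**Lemma 2.5** (Proof in A.5)**.** *If $\mu(B)\ge v\ge1/n$ for all pairs, then*

$$R_n\le C\sqrt{\frac{(V+1)\log(2n)}{nv}}.$$

*If $2\le V\le\infty$, then $R_n\ge c\min\{1,\sqrt{V/n}\}$.*

For example, let $U_1,U_2,\dots$ enumerate the finite unions of rational intervals in $[0,1/2]$ of total length at least $1/4$. Let $I_1,I_2,\dots$ be disjoint intervals in $A=(1/2,1]$, and condition $A$ on the sets $U_j\cup I_j$. Every finite sample misses one of these sets, so they do not even form a Glivenko–Cantelli class. Nevertheless $V\le1$.

## 3 Conditioning

### 3.1 Elementary

The plug-in estimator is

$$E_n(f|B)=\begin{cases}P_n(f|B)&\text{if }P_n(B)>0,\\ \mu(f|B)&\text{otherwise.}\end{cases}\tag{4}$$

We denote its error by $\Delta_n$. Grünewälder (2018) returns zero on empty sets. That convention has to be changed for a statement about all classes, as $f\equiv1$ shows. Under the hypotheses of (1) the two versions agree with probability tending to one.

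The following is our main result. In it, $(S,S')$ is the list formed by the sample and an independent copy.

**Proposition 3.1** (Proof in B.1)**.** *There are $c,C>0$, depending only on $b$, such that the following hold for every $\mathcal H$ and every $n\ge1$.*

*(i) For all $P\in\mathcal P$, $t\ge1$ and $r>0$,*

$$\Pr\big(\Delta_n>C(r+\omega_n(t))\big)\le e^{-t}+2\Pr\big(R_n(S,S')>r\big).$$

*In particular, $\Delta_n\le C(R_n+\omega_n(t))$ with probability at least $1-e^{-t}$.*

*(ii) For all $t\ge5$,*

$$c\,(R_n+\omega_n(t))\le q_n(t)\le C\,(R_n+\omega_n(t)).$$

*(iii) In expectation,*

$$cR_n\le\inf_{\hat E}\sup_{P\in\mathcal P}E\sup_{\mathcal H}|\hat E(f|B)-E(f|B)|\le\sup_{P\in\mathcal P}E\Delta_n\le CR_n.$$

The constants do not involve $\mathcal H$, so the family may change with $n$. Taking $\mathcal H=\mathcal F\times\mathcal C_n$ gives the exact minimax rate for every $\alpha\ge0$, and taking $f=\chi A$ gives conditional probabilities.

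Under our measurability convention, part (i) contains (1). Indeed, for $z=(S,S')$ the measure $D$ has the law of $n(P_n-P_n')$. If $|f|\le1$, then (3) gives

$$E\,R_n(S,S')\le2E\sup_{\mathcal H}\frac{|(P_n-P)(f\chi B)|+|(P_n-P)(B)|}{\mu(B)}.$$

For Donsker classes this is $O(n^{\alpha-1/2})$, while $\omega_n(t)\le2\sqrt t\,n^{(\alpha-1)/2}$.

One often wants more accuracy on large sets than on small ones. Applying (i) and (ii) to the pairs $(f/\varphi(f,B),B)$ covers every such requirement.

**Corollary 3.1.** *Let $\varphi:\mathcal H\to(0,\infty)$ and $0<\delta\le e^{-5}$. Suppose that some estimator satisfies*

$$|\hat E(f|B)-E(f|B)|\le\varphi(f,B)\quad\text{for all }(f,B)\in\mathcal H$$

*with probability at least $1-\delta$ under every $P\in\mathcal P$. Then the plug-in estimator satisfies the same with $C\varphi$ in place of $\varphi$.*

The competitor may be designed for $\mathcal H$, $\varphi$, $\delta$ and $b$. The estimator (4) uses none of them. Combining part (iii) with Lemma 2.5 gives the following characterization.

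**Corollary 3.2.** *For a fixed family of pairs $(\chi A,B)$ with $\inf\mu(B)>0$, the following are equivalent.*

1. *Some estimator has expected error tending to zero uniformly over $\mathcal P$.*
2. *The plug-in estimator has this property.*
3. *The anchored VC-dimension is finite.*

We next determine how far (1) can be improved when nothing but the Donsker property is known.

**Proposition 3.2** (Proof in B.2)**.** *Let $0<\alpha\le1/2$.*

*(i) Under the assumptions on $P$, $\mathcal F$ and $\mathcal C$ made for (1), the error lies in $o_P^*(n^{\alpha-1/2})$.*

*(ii) For each $\beta<\alpha$ there are countable classes of sets and of indicators on $[0,1]$ that satisfy these assumptions whenever $P$ has a density between $b$ and $2$, and that have the following property. For all large $n$, every estimator has error at least $n^{\beta-1/2}$ on $\mathcal F\times\mathcal C_n$ with probability at least $1/128$ under some such $P$.*

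### 3.2 Kolmogorov's Conditional Expectation and Probability

Let $\mathcal G$ be a finite σ-algebra whose atoms have positive measure. The plug-in estimator $E_n(f|\mathcal G)$ equals $E_n(f|B)$ on each atom $B$, and its error in supremum norm is the largest error over the atoms. Averaging a competing estimator over each atom with respect to $\mu$ does not increase that estimator's error.

Proposition 3.1 therefore applies with $\mathcal H$ consisting of functions paired with atoms. For every countable collection of such σ-algebras, the plug-in estimator is minimax optimal up to a constant for the loss

$$\sup_{\mathcal G}\sup_{f\in\mathcal F}\|\hat E(f|\mathcal G)-E(f|\mathcal G)\|_\infty.$$

As an illustration, take the dyadic partition of $[0,1]^d$ into $2^{d\lambda}\le n$ cubes, with $\lambda\ge1$. If $|f|\le1$ and $\operatorname{Rad}_m(\mathcal F)=O(m^{-1/2})$, Lemma 2.4 gives the rate $\sqrt{d\lambda}\,2^{d\lambda/2}n^{-1/2}$, which is familiar from histograms. The rate in Proposition 3.4 of Grünewälder (2018) is $\sqrt{\log n}\,2^{3d\lambda/2}n^{-1/2}$.

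### 3.3 Conditioning with respect to a Random Variable

Let $\mathbb S=[0,1]^d\times\mathbb Y$ with coordinates $X$ and $Y$, and let $\mu$ be the product of Lebesgue measure and a probability measure on $\mathbb Y$. Let $\mathcal F$ be a countable class of functions from $\mathbb Y$ to $[-1,1]$. Delete the points of $\mathbb Y$ that are not regular for $\mathcal F$, and assume that some $f\in\mathcal F$ is then non-constant.

**Proposition 3.3** (Proof in B.3)**.** *Let $0<\alpha<1$. Consider estimating $E(f(Y)|X\in B)$ uniformly over $\mathcal F$ and over cubes $B$ with rational corners and volume at least $n^{-\alpha}$. For large $n$, the minimax expected error and the worst-case expected error of the plug-in estimator are both of exact order*

$$\operatorname{Rad}_{\lceil n^{1-\alpha}\rceil}(\mathcal F)+n^{(\alpha-1)/2}\sqrt{\log n}.$$

*The constants may depend on $b,d,\alpha$ and $\mathcal F$.*

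For a ball in an RKHS with bounded kernel the second term dominates, whatever the dimension of the space. For the Lipschitz unit ball on $[0,1]^k$ with $k\ge3$, which is not a Donsker class, $\operatorname{Rad}_m$ has the classical order $m^{-1/k}$. Conditional laws are then estimated in Wasserstein distance at the exact rate $n^{-(1-\alpha)/k}$.

## 4 Discussion

When all we know is a lower bound on the density, at most a constant factor can be gained over the plug-in estimator in the worst case. We have not optimized this constant. It must deteriorate as $b\to1$, since $\mathcal P$ then shrinks to $\{\mu\}$.

Further density assumptions can change the answer, as Grünewälder (2018) anticipated. Take $B=[0,1]$ and let $A$ range over finite unions of rational intervals of total length at most $1/n$. If the density is known to be at most $2$, the estimate zero has error at most $2/n$, whereas the plug-in error is at least $1-2/n$. It would be interesting to describe all models in which the plug-in estimator is optimal for every class. We also leave open the analogue of Proposition 3.1 for $\mathcal L^1$ losses over families of σ-algebras, and for dependent observations.

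## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

Fix a matched pair. The expression

$$G(Q)=D(f\chi B)\,Q(B)-D(B)\,Q(f\chi B)=Q(B)\,D\big((f-Q(f|B))\chi B\big)$$

is linear in the measure $Q$. Let $M_0=\mu+wZ$, which corresponds to the admissible choice $(0,w)$. Then $G(\nu)=G(M)-G(M_0)$ and $M_0(B)\le M(B)$. Hence

$$\frac{|G(\nu)|}{\nu(B)Z(B)}\le\frac{M(B)^2}{\nu(B)\,wZ(B)}\left(\frac{w|G(M)|}{M(B)^2}+\frac{w|G(M_0)|}{M_0(B)^2}\right).$$

The first factor on the right is at most $\kappa^2$. By (3), each term in parentheses has expected supremum at most $R_n(z)$. ∎

### A.2 Proof of Lemma 2.2

Put $\tau=1/256$. We have $M+\tau wD\ge\mu$, $D(\mathbb S)=0$ and $1\le M(\mathbb S)\le1+3a\le1/b$. Thus $P_\epsilon\in\mathcal P$. We may assume $\rho>0$.

Let $X=\sum_i\epsilon_iv_i\in\mathbb R^{\mathcal H}$ have coordinates $wD((f-M(f|B))\chi B)/M(B)$. In the maximum norm, $E\|X\|=\rho$. For $h=(f,B)$,

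$$P_\epsilon(f|B)-M(f|B)=\frac{\tau X_h}{1+\tau wD(B)/M(B)}.$$

Since $w|D(B)|\le M(B)$, this differs from $\tau X_h$ by at most $2\tau^2|X_h|$. Given an estimator, define $\hat X_h=(\hat E(f|B)-M(f|B))/\tau$. The error of the estimator under $P_\epsilon$ is at least

$$\tau\|\hat X-X\|-2\tau^2\|X\|.\tag{5}$$

Draw $\epsilon$ uniformly, and generate each observation by first drawing a label. Label $i\ge1$ has probability $2w/M(\mathbb S)\le1/(2n)$ and produces a point from $((1+\tau\epsilon_i)Q_i+(1-\tau\epsilon_i)Q_i')/2$. Label $0$ has the remaining probability and produces a point from the normalization of $\mu+\nu$.

Let $U$ be the set of labels $i\ge1$ that are never drawn, and let $X_U=\sum_{i\in U}\epsilon_iv_i$. The set $U$ is independent of $\epsilon$. It contains each $i$ with the same probability, which is at least $1/2$. Jensen's inequality and (2) give

$$E\|X_U\|\ge\rho/2,\qquad E\|X_U\|^2\le E\|X\|^2\le2\rho^2.$$

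By the Cauchy–Schwarz inequality, $\Pr(\|X_U\|\ge\rho/4)\ge(\rho/4)^2/(2\rho^2)=1/32$.

Condition on the labels, the data, the estimator's randomization and the signs outside $U$. The signs in $U$ remain uniform, and $\hat X-X=y-X_U$ for a fixed vector $y$. Since $\max\{\|y-X_U\|,\|y+X_U\|\}\ge\|X_U\|$, we obtain $\Pr(\|\hat X-X\|\ge\rho/4)\ge1/64$.

Also $\Pr(\|X\|>16\rho)\le1/128$ by the second moment bound. So with probability at least $1/128$, expression (5) is at least $\tau\rho(1/4-32\tau)=\rho/2048$. The same is then true for some fixed $\epsilon$. ∎

### A.3 Proof of Lemma 2.3

Fix a pair with $o=\operatorname{osc}_B(f)>0$, and choose $x,x'\in B$ with $f(x)-f(x')>o/2$. By regularity there are probability measures $Q,Q'$ with densities, concentrated on $B$, such that $Qf-Q'f>o/2$. Put

$$s=a\mu(B),\qquad\tau=\tfrac13\min\Big\{1,\sqrt{\frac t{n\mu(B)}}\Big\},\qquad P_\pm=\frac{\mu+s(1\pm\tau)Q+s(1\mp\tau)Q'}{1+2s}.$$

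Both measures lie in $\mathcal P$, and $P_+(f|B)-P_-(f|B)\ge a\tau o/2$. Their Kullback–Leibler divergence is at most that of their mixture weights, so

$$n\,\mathrm{KL}(P_+\|P_-)\le2ns\tau\log\frac{1+\tau}{1-\tau}\le6ns\tau^2\le t/3.$$

A test between two laws with divergence at most $u$ errs with probability at least $e^{-u}/4$ under one of them (Tsybakov, 2009, Thm. 2.2). For $t\ge5$ we have $e^{-t/3}/4>e^{-t}$. Thus $q_n(t)\ge a\tau o/4$, which proves the first claim.

For the second, let $z$ repeat $(x,x')$ exactly $k=\lceil n\mu(B)\rceil$ times, and take $\nu=0$ and $w=a/n$. Then $M(B)\le2k/n$, and $E|\sum_{i\le k}\epsilon_i|\ge\sqrt{k/2}$ by (2). Therefore

$$R_n\ge\frac{ao}{4\sqrt{2k}}\ge\frac{ao}8\min\{1,(n\mu(B))^{-1/2}\}.$$

It remains to use $\omega_n(t)\le\sqrt t\,\omega_n(1)$. ∎

### A.4 Proof of Lemma 2.4

Fix $z$ and an admissible $(\nu,w)$, and write $K=Z(B)$. Since $M(B)\ge v+wK$ and $w\le1/n$,

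$$\frac w{M(B)}\le\frac1{nv+K}.\tag{6}$$

The ratio in (3) is therefore at most

$$Y_B=\frac{\sup_f|D(f\chi B)|+|D(B)|}{nv+K},$$

which depends only on the trace of $B$ on $z$.

The function $\Gamma(k)=k\operatorname{Rad}_k(\mathcal F)$ is non-decreasing and subadditive. With $m=\lceil nv\rceil$, this gives

$$E\sup_f|D(f\chi B)|\le2\Gamma(K)\le2(m+K)\operatorname{Rad}_m(\mathcal F).$$

Also $E|D(B)|\le\sqrt K$. Hence $EY_B\le4\operatorname{Rad}_m(\mathcal F)+(nv)^{-1/2}$.

Inequality (2) applies to $Y_B$ with $\sigma=3\sqrt K/(nv+K)\le2(nv)^{-1/2}$. Take a union bound over the traces and integrate the tail. ∎

### A.5 Proof of Lemma 2.5

By (6), the ratio in (3) is at most

$$\sum_{e\in\{0,1\}}\frac{M(B_e)}{M(B)}\cdot\frac{|D(B_{1-e})|}{nv+Z(B_{1-e})}.$$

Fix $e$. Pairs with $M(B_e)<v/n$ contribute at most $1/n$. Among the other pairs, choose one representative for each trace of $B_{1-e}$ on $z$.

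By Sauer's lemma, any $x\in\mathbb S$ lies in $B_e$ for at most $(2n+1)^V$ representatives. Integrate this count against $M$, which has mass at most $2$. As $v/n\ge n^{-2}$, there are at most $2n^2(2n+1)^V$ representatives. For each of them, $D(B_{1-e})/(nv+Z(B_{1-e}))$ is a Rademacher sum with variance at most $1/(nv)$. The sub-Gaussian maximal inequality gives the upper bound.

For the lower bound put $s=\min\{\lfloor V/2\rfloor,n\}$. Replacing the events $A$ by their complements if necessary, we find $x$ such that $\{B_0:x\in B_1\}$ shatters $2s$ points. Group these points into $s$ pairs, and let $z$ repeat each pair $\lfloor n/s\rfloor$ times. Take $\nu=a\delta_x$ and $w=a/n$.

If $x\in B_1$, the function $(\chi A-M(\chi A|B))\chi B/M(B)$ is at most $-a/4$ on $B_0$ and non-negative elsewhere. The two points of each pair carry opposite $D$-masses. Choose $B_0$ to contain exactly those shattered points whose $D$-mass is negative. This gives

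$$R_n\ge\frac an\cdot\frac a4\cdot s\sqrt{\lfloor n/s\rfloor/2}\ge c\sqrt{s/n}.\qquad∎$$

## B Proofs for Section 3

### B.1 Proof of Proposition 3.1

For a finite family, $R_n(z)$ is a supremum of continuous functions of the vectors $T(x_i),T(x_i')$. For a countable family it is an increasing limit of such suprema. In particular it is measurable.

**Part (i).** Write $\omega=\omega_n(t)$. We may assume $0<\omega<\infty$. Put

$$L=10^5/b,\qquad u=36\kappa^2(r+\omega),$$

and note that $\kappa\ge32/b$. We bound $\Pr(\Delta_n>u)$. For a pair $(f,B)$ write

$$m=nP(B),\qquad o=\operatorname{osc}_B(f),\qquad g=(f-P(f|B))\chi B.$$

*Step 1: small sets.* The estimate and its target both lie between $\inf_Bf$ and $\sup_Bf$. If $n\mu(B)\le Lt$, the error at the pair is at most $o\le\sqrt L\,\omega\le u$. Discard these pairs. The remaining ones satisfy

$$n\mu(B)\ge1,\qquad m\ge10^5t,\qquad o^2\le\frac{\omega^2m}{bt}.\tag{7}$$

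*Step 2: the ghost sample.* Let $N=\sum_i\delta_{S_i}$ and $N'=\sum_i\delta_{S_i'}$. For a fixed pair, $N'(B)$ has mean $m$ and variance at most $m$, and $N'g$ has mean zero and variance at most $mo^2$. By Chebyshev's inequality and (7), with probability at least $1/2$,

$$|N'(B)-m|\le m/4\quad\text{and}\quad|N'g|\le2\omega m/\sqrt b.\tag{8}$$

Call a pair *bad* if its error exceeds $u$ and it satisfies (8). Conditionally on $S$, apply the preceding bound to the first pair whose error exceeds $u$. This shows that

$$\Pr(\Delta_n>u)\le2\Pr(\text{some pair is bad}).$$

Generate $(S,S')$ by drawing $z$ from $P^{2n}$ and exchanging $x_i$ and $x_i'$ whenever $\epsilon_i=-1$. Then $N+N'=Z$ and $N-N'=D$. It suffices to prove that, for every fixed $z$ with $R_n(z)\le r$, a bad pair exists with probability at most $e^{-t}/2$ over the signs.

Fix such a $z$ and write $K=Z(B)$, which does not depend on the signs. Bad pairs have $K\ge3m/4$.

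*Step 3: sets that are not depleted.* For $l\ge0$, let $\mathcal H_l$ consist of the pairs with $2^{l-1}m\le K<2^lm$. Take $\nu=aP$ and $w=a2^{-l}/n$. On $\mathcal H_l$,

$$aP(B)/2\le wK\le aP(B),\qquad M(B)\le(1/b+2a)P(B)\le2P(B)/b.$$

All these pairs are therefore matched. By Lemma 2.1, $X_l=\sup_{\mathcal H_l}|Dg|/K$ satisfies

$$EX_l\le2\kappa^2r.\tag{9}$$

At most $K$ of the coefficients $g(x_i)-g(x_i')$ are non-zero, and each is at most $o$ in absolute value. By (7), inequality (2) applies to $X_l$ with $\sigma^2=2^{1-l}\omega^2/(bt)$. Consequently,

$$\Pr\big(\exists l:\ X_l>2\kappa^2r+8\omega/\sqrt b\big)\le\sum_{l\ge0}e^{-4\cdot2^lt}\le e^{-t}/4.$$

Suppose this event does not occur, and consider a pair that satisfies (8) and $N(B)\ge m/4$. Then $K\le6N(B)$, and the error at the pair is

$$\frac{|Ng|}{N(B)}\le\frac{|Dg|+|N'g|}{N(B)}\le12\kappa^2r+\frac{56\omega}{\sqrt b}\le u.$$

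So the pair is not bad.

*Step 4: concentration given an anchor.* It remains to treat bad pairs with $N(B)<m/4$. By (8) they satisfy

$$3m/4\le K\le3m/2,\qquad|D(B)|\ge m/2\ge K/3.\tag{10}$$

Let $\mathcal J_j$ consist of the pairs in $\mathcal H_0\cup\mathcal H_1$ with $2^j\le m<2^{j+1}$. Every pair satisfying (10) lies in some $\mathcal J_j$. Only indices with $5\cdot10^4t\le2^j\le n$ occur.

For an admissible $(\nu,w)$, let $\mathcal J_j(\nu,w)$ consist of the matched pairs in $\mathcal J_j$ for which

$$|\nu(f|B)-P(f|B)|>36\kappa^2r.$$

This family does not depend on the signs. We have the identity

$$\big(\nu(f|B)-P(f|B)\big)\,D(B)=Dg-D\big((f-\nu(f|B))\chi B\big).$$

Bound the first term on the right by (9) with $l=0,1$, and the second by Lemma 2.1. This gives

$$E\sup_{\mathcal J_j(\nu,w)}\frac{|D(B)|}K\le\frac{4\kappa^2r+2\kappa^2r}{36\kappa^2r}=\frac16.$$

Let $F_j(\nu,w)$ be the event that this supremum is at least $1/3$. Since $K\ge2^{j-1}$ on $\mathcal J_j$, inequality (2) applies with $\sigma^2=2^{1-j}$. Hence

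$$\Pr(F_j(\nu,w))\le e^{-2^j/576}\quad\text{for every admissible }(\nu,w).\tag{11}$$

*Step 5: empty sets.* Suppose that a pair in $\mathcal J_j$ is bad and $N(B)=0$. Its estimate is $\mu(f|B)$, so $|\mu(f|B)-P(f|B)|>36\kappa^2r$.

Let $l\ge0$ be the least integer with $2^{-l}K\le n\mu(B)$. By (7), $l\le j+2$. Take $\nu=a\mu$ and $w=a2^{-l}/n$. Then

$$ab\,\mu(B)/2\le wK\le a\mu(B),\qquad M(B)\le2\mu(B).$$

The first inequality follows from minimality if $l\ge1$, and from $K\ge m/2\ge bn\mu(B)/2$ if $l=0$. The pair is thus matched, and by (10) the event $F_j(a\mu,a2^{-l}/n)$ occurs. By (11) and a union bound over $l$, this case has probability at most $(j+3)e^{-2^j/576}$.

*Step 6: depleted sets that are not empty.* Let $W_j$ be the event that some pair in $\mathcal J_j$ is bad and has $0<N(B)<m/4$.

Construct a random anchor $\nu$, independently of the signs. Keep each of the $2n$ entries of $z$ independently with probability $p=2^{-j}/10$, and give each kept entry the mass $\theta=a2^j/(2n)\le a/2$.

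Fix signs in $W_j$ and a pair that witnesses this event. Its estimate is an average of values of $f$ at entries of $z$ in $B$. So one such entry $x$ satisfies $|f(x)-P(f|B)|>36\kappa^2r$. This entry is kept with probability $p$. Independently of that, we have the following two bounds.

- Another entry in $B$ is kept with probability at most $Kp\le3/10$.
- The other kept entries have expected total mass at most $2np\theta=a/10$. Their mass therefore exceeds $a/2$ with probability at most $1/5$.

Thus, with probability at least $p/2$, the anchor has mass at most $a$ and its restriction to $B$ is $\theta\delta_x$. In that case $\nu(f|B)=f(x)$, and with $w=a/n$,

$$\frac{aP(B)}4\le\nu(B)\le\frac{aP(B)}2,\qquad\frac{aP(B)}2\le wK\le2aP(B),\qquad M(B)\le\frac{2P(B)}b.$$

The pair is matched, and by (10) the event $F_j(\nu,a/n)$ occurs. Fubini's theorem and (11) give

$$\frac p2\Pr(W_j)\le\Pr\big(\nu(\mathbb S)\le a\text{ and }F_j(\nu,a/n)\big)\le e^{-2^j/576}.$$

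That is, $\Pr(W_j)\le20\cdot2^je^{-2^j/576}$.

*Step 7: summation.* Steps 5 and 6 contribute at most

$$\sum_{j:\,2^j\ge5\cdot10^4t}23\cdot2^je^{-2^j/576}\le\sum_{j:\,2^j\ge5\cdot10^4t}e^{-2^j/1152}\le e^{-t}/4.$$

Together with Step 3 this gives the required $e^{-t}/2$. The first inequality in (i) follows with $C=36\kappa^2$.

For the second statement take $r=R_n$. If $R_n=\infty$ there is nothing to prove. If $R_n=0$, then $\omega=0$ by Lemma 2.3, and so $\Delta_n=0$.

**Parts (ii) and (iii).** The upper bound in (ii) follows from (i). Part (i) and Lemma 2.3 also give $\Pr(\Delta_n>C\sqrt t\,R_n)\le e^{-t}$ for $t\ge1$. Integrating proves the upper bound in (iii).

For the lower bounds, let $0\le\rho_0<R_n$. Choose $z$ and $(\nu,w)$ for which the expectation in (3) exceeds $\rho_0$. There are finitely many sign patterns, so it still exceeds $\rho_0$ for some finite subfamily. Let $T$ be the associated map from Section 1.1.

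Any finite measure can be replaced by a measure of the same mass that has a density, with an arbitrarily small change in the integral of $T$. To see this, cover the bounded range of $T$ by finitely many small open balls centred in that range. Their preimages have positive $\mu$-measure by regularity. Assign each point to one preimage containing it, and spread the assigned mass over that preimage in proportion to $\mu$.

Apply this to $\nu$ and to each point mass in $z$. The expectation in (3) is a continuous function of the integrals of $T$, because $M(B)\ge\mu(B)>0$. Lemma 2.2 therefore applies with $\rho>\rho_0$.

Since $e^{-5}<1/128$, we get $q_n(t)\ge R_n/2048$ for $t\ge5$. Together with Lemma 2.3 this proves (ii). We also get that every estimator has worst-case expected error at least $R_n/(128\cdot2048)$, which proves (iii). ∎

### B.2 Proof of Proposition 3.2

**Part (i).** This part does not use countability. Normalize so that $|f|\le1$, and put

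$$W_n(B)=\sqrt n\Big(\sup_f|(P_n-P)(f\chi B)|+|(P_n-P)(B)|\Big).$$

The Donsker property gives $\sup_{B\in\mathcal C}W_n(B)\in O_P^*(1)$. The classes remain Donsker when the zero function is added. Asymptotic equicontinuity then gives

$$\sup\{W_n(B):B\in\mathcal C,\ P(B)\le n^{-\alpha/2}\}\in o_P^*(1).$$

On $\mathcal C_n$ we have $P(B)\ge bn^{-\alpha}$. Splitting at $P(B)=n^{-\alpha/2}$ shows that

$$\xi_n:=\sup_{B\in\mathcal C_n}\frac{W_n(B)}{\sqrt n\,P(B)}\in o_P^*(n^{\alpha-1/2})+O_P^*(n^{\alpha/2-1/2})=o_P^*(n^{\alpha-1/2}).$$

Since $\alpha\le1/2$, $\xi_n$ tends to zero in outer probability. When $\xi_n\le1/2$, we have $P_n(B)\ge P(B)/2$ on $\mathcal C_n$, and the error is at most $2\xi_n$.

**Part (ii).** Choose $\gamma\in(0,1)$ with $\alpha(1+\gamma)/2>\beta$. For $j\ge1$, divide $I_j=(2^{-j},2^{1-j}]$ into $2m_j$ equal cells, where $m_j=\lceil2^{j\gamma}\rceil$. Let $\mathcal C=\{I_j:j\ge1\}$. Let $\mathcal F$ consist of the indicators of unions of cells within a single $I_j$. It contains $\mathcal F_{\mathcal C}$ and the indicators of $\mathcal C$.

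Suppose that $P$ has density at most $2$. The indicators with $j>J$ lie in one bracket of $L^2(P)$-size at most $2^{(1-J)/2}$, and there are at most $J4^{m_J}$ others. The bracketing entropy at scale $\eta$ is thus $O(\eta^{-2\gamma})$. Its square root is integrable at zero, so $\mathcal F$ is $P$-Donsker (Ossiander, 1987).

For large $n$, choose $j$ with $n^{-\alpha}\le2^{-j}<2n^{-\alpha}$. Put $s=\lfloor n2^{-j}/m_j\rfloor$, which tends to infinity because $\alpha(1+\gamma)<1$. Pair up the cells of $I_j$. Apply Lemma 2.2 to the conditioning set $I_j$ and the unions of its cells, with $\nu=0$ and $w=a/n$. For $(Q_i,Q_i')$ take the uniform laws on the paired cells, each pair repeated $s$ times.

The density of $M$ is at most $1+2a$, and that of each $P_\epsilon$ is at most $2$. Taking the union of the cells with positive $D$-mass gives

$$\rho\ge\frac{(a/n)\,m_j\sqrt{s/2}}{2^{1-j}}\ge c\sqrt{m_j2^j/n}\ge c\,n^{\alpha(1+\gamma)/2-1/2}.$$

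For large $n$ this exceeds $2048\,n^{\beta-1/2}$. ∎

### B.3 Proof of Proposition 3.3

Here constants may depend on $b,d,\alpha$ and $\mathcal F$. By Proposition 3.1 it suffices to evaluate $R_n$. Put $m=\lceil n^{1-\alpha}\rceil$. Cubes have VC-dimension at most $2d$, so the upper bound follows from Lemma 2.4 and Sauer's lemma.

For the lower bound, divide $[0,1]^d$ into $J=\lfloor n^{\alpha/d}\rfloor^d$ equal cubes. Their volume lies between $n^{-\alpha}$ and $2^dn^{-\alpha}$. In cube $j$ choose a point $x_j$ with irrational coordinates. All points $(x_j,y)$ are then regular. Take $\nu=0$ and $w=a/n$.

First use the $m$ pairs $((x_1,y_i),(x_1,y_0))$, with arbitrary $y_0,\dots,y_m$. The first cube has $M$-mass at most $Cm/n$. Hence

$$R_n\ge\frac cm\sup_{y_0,\dots,y_m}E\sup_f\Big|\sum_{i\le m}\epsilon_i\big(f(y_i)-f(y_0)\big)\Big|\ge c\big(\operatorname{Rad}_m(\mathcal F)-m^{-1/2}\big).$$

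Next fix $f,y,y'$ with $f(y)\ne f(y')$. For each $j\le J$, repeat the pair $((x_j,y),(x_j,y'))$ exactly $s=\lfloor n/J\rfloor$ times. Each of the $J$ cubes has $M$-mass at most $2/J$. The expected maximum of the absolute values of $J$ independent sums of $s$ signs is at least $c\sqrt{s\log J}$ when $\log J\le s$. For large $n$ this gives

$$R_n\ge c\,\frac Jn\sqrt{s\log J}\ge c\sqrt{\frac{\log n}m}.$$

The second bound absorbs the term $m^{-1/2}$ in the first, and the claim follows. ∎
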